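# On the Convergence and Running Time of the Factorized Distribution Algorithm With Tournament Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the factorized distribution algorithm (FDA) with 2-tournament selection on finite search spaces, given a decomposition of the objective function with the running intersection property. We prove that: 1) the FDA with an infinite population converges globally from every positive initial distribution; 2) if the function is integer-valued and each factor is conditioned on a single block of variables, the FDA with a suitable fixed margin finds an optimum in expected time polynomial in the size of the model and the range of the function; 3) without the condition on the blocks, there are initial models from which a fixed margin leads to exponential time, even with three binary variables per factor and a large polynomial population; and 4) if the margins are lowered on a fixed schedule, polynomial time suffices for all integer-valued functions of bounded treewidth and polynomial range over bounded alphabets.**

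***Index Terms*—Convergence, estimation of distribution algorithms (EDAs), factorized distribution algorithm (FDA), population size, running time, tournament selection.**

## I. Introduction

Estimation of distribution algorithms (EDAs) alternate between two operations. They select good points from a sample, and they fit to these points a probability model from which the next sample is drawn. Their main promise is that a model which reflects the interactions among the variables can solve problems whose building blocks overlap. The factorized distribution algorithm (FDA) [2] is the most direct test of this promise. It is given the structure of an additively decomposable function (ADF), and it estimates one conditional distribution for each subfunction.

The published convergence theory of the FDA concerns infinite populations. Mühlenbein *et al.* [2] treated Boltzmann selection. Zhang and Mühlenbein [1] proved global convergence under proportional selection and left two questions open: whether convergence also holds under tournament or truncation selection, and how large a population is needed. Zhang analyzed the stability of the fixed points under 2-tournament selection for discrete problems [3], and proved convergence under truncation selection for a class of ADFs [4].

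Less is known about finite populations. The population size of the FDA was examined by approximations and experiments in [5]. Rigorous running time analysis has concentrated on univariate models [6], and the evidence for bivariate models in [7] and [8] is experimental. Wright and Pulavarty [9] obtain an exact factorization, but they do so by reconstructing the objective function from its values. We know of no published polynomial bound for an EDA with comparison-based selection that covers all ADFs with small integer values, even on a chain.

This paper answers both questions of [1] for 2-tournament selection on finite search spaces. We first prove global convergence for an infinite population. Our main result concerns a finite population with the usual safeguard, a *margin* $\varepsilon$ below which no estimated probability may fall. Suppose that the function is integer-valued with polynomial range, and that the factorization is a tree of small blocks. Then a polynomial population finds an optimum in polynomially many generations, however deceptive the subfunctions are. Such a factorization exists whenever the interaction graph is a forest, or has bounded treewidth and bounded degree. For other factorizations we show that a fixed margin can trap the algorithm, and that a schedule of margins restores polynomial time for all bounded treewidths. The degrees of our polynomials are large.

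The proofs proceed from the leaves of the decomposition to its root, as do the induction in [1] and nonserial dynamic programming [10]. The difficulty specific to tournaments is that the advantage of one point over another equals, up to a factor of two, the population mass ranked between them. For a building block kept alive only by the margin, this advantage can be of order $\varepsilon$. The disturbance caused by the margins is also of order $\varepsilon$, so taking $\varepsilon$ small does not by itself help. We overcome this by showing that, in almost all generations, the mass above the prevailing fitness value is only of order $\varepsilon^2$.

Section II describes the models. Section III treats the infinite population. Section IV proves the main result, and Section V deals with general factorizations. Section VI concludes.

## II. Models of the FDA With Tournament Selection

We maximize a function $f$ on a finite set $D=D_1\times\cdots\times D_n$, and write $G^*=\max f$.

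### A. Canonical Forms and Tables

*Definition 1:* Let $d_1,\dots,d_m$ be sets with union $\{1,\dots,n\}$, and let

$$f(x)=\sum_{i=1}^m f_i(x_{d_i}). \tag{1}$$

Put $a_i=d_i\cap\bigcup_{j>i}d_j$, and call $b_i=d_i\setminus a_i$ the $i$th *block*. We call (1) a *canonical form* if, for each $i<m$, there is $\pi(i)>i$ with $a_i\subset d_{\pi(i)}$. We call it a *tree form* if, in addition, each $a_i$ is contained in a single block.

The first condition is the running intersection property [2], which the canonical forms of [1] satisfy. The blocks partition the variables, and $\pi$ is the parent map of a tree with root $m$. We use the following notation.

- $S_i$ consists of $i$ and its descendants.
- $h_i$ is the height of $i$, where leaves have height 1, and $H=h_m\le m$.
- $q\ge2$ bounds the number of values of each $x_{b_i}$, and $k\ge1$ bounds each $|a_i|$.

A *model* is a positive distribution

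$$p(x)=\prod_{i=1}^m p_i(x_{b_i}\mid x_{a_i}), \tag{2}$$

which is sampled in the order $i=m,\dots,1$. A value $\sigma$ of $x_{a_i}$ is a *context*, and $p(\sigma)$ denotes its probability. The probability vector $p_i(\cdot\mid\sigma)$ is the *table* $(i,\sigma)$. The total number $K$ of table entries is at most $mq^{k+1}$, and at most $mq^2$ for a tree form.

We need three standard facts [10], [12].

F1) Let $p'$ be any positive distribution. The model with tables $p'(x_{b_i}\mid x_{a_i})$ has the same marginals on the sets $d_i$ as $p'$, and hence the same mean of $f$.

F2) The set $a_i$ meets only blocks of proper ancestors of $i$. Put $g=\sum_{j\in S_i}f_j$ and $\rho=f-g$. Given $x_{a_i}=\sigma$, the functions $g$ and $\rho$ depend on disjoint sets of variables, and they are independent under every model.

F3) Let $g^*$ be the maximum of $g$ subject to $x_{a_i}=\sigma$. Call a value of $x_{b_i}$ *optimal* for $(i,\sigma)$ if it occurs in a maximizer. If every block $b_j$ with $j\in S_i$ has a value that is optimal for its context, then $g=g^*$.

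The *error* of a table is the probability that it gives to nonoptimal values. By F3), if all errors are at most $u$, then $P(f=G^*)\ge1-mu$. By F2), if all entries at the proper ancestors of $i$ are at least $\varepsilon$, then every context of $i$ satisfies

$$p(\sigma)\ge\varepsilon^k,\qquad\text{and}\quad p(\sigma)\ge\varepsilon\ \text{ for a tree form.} \tag{3}$$

### B. Tournament Selection Model

A tournament draws two independent points from $p$ and keeps the better one. Ties are broken at random. The winner has the distribution

$$p^s(x)=p(x)W(f(x)),\qquad W(c)=P(f<c)+P(f\le c). \tag{4}$$

We have $0\le W\le2$, and for $c<c'$,

$$W(c')-W(c)=P(f=c)+2P(c<f<c')+P(f=c'). \tag{5}$$

If both contestants lie in a set $U$, then so does the winner. Hence

$$p^s(U)\ge p(U)^2. \tag{6}$$

*Lemma 2:* Let $E$ and $E^s$ be the means of $f$ under $p$ and $p^s$, and let $\mathbb E$ denote expectation under $p$.

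a) $E^s-E\ge\frac12\mathbb E|f-E|$.

b) If $f$ is integer-valued and $\theta=E-\lfloor E\rfloor$, then $E^s-E\ge\theta(1-\theta)$.

c) Suppose that $|f-G|$ takes no value in $(0,1)$. With $A=\mathbb E(G-f)_+$ and $B=\mathbb E(f-G)_+$,

$$E^s-G\ge2B-A^2-B^2. \tag{7}$$

*Proof:* Jensen's inequality, applied to the second contestant, gives $E^s\ge\mathbb E\max(f,E)=E+\mathbb E(f-E)_+$. This is a). Every integer $c$ satisfies $(c-E)_+\ge(1-\theta)(c-\lfloor E\rfloor)$, and taking expectations gives b).

For c), note that $\min(v,v')\le vv'$ for $v,v'\in\{0\}\cup[1,\infty)$. The winner's deficit below $G$ is the minimum of two independent deficits, so its mean is at most $A^2$. Its excess above $G$ is the sum of two independent excesses minus their minimum, so its mean is at least $2B-B^2$. ■

### C. Infinite and Finite Populations

Write $p(x,t)$ for the distribution in generation $t$, $P_t$ for probabilities under it, and $E(t)$ and $E^s(t)$ for the means before and after selection. The FDA with an infinite population [1] is the iteration

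$$p_i(y\mid\sigma,t+1)=p^s(x_{b_i}=y\mid x_{a_i}=\sigma,\,t). \tag{8}$$

We abbreviate the right-hand side as $p^s(y\mid\sigma,t)$. One generation of the FDA with $N$ parents and margin $\varepsilon$ consists of the following steps.

Step 1) **Selection:** Draw $N$ independent pairs from $p(x,t)$. The winners of the $N$ tournaments form the parent set.

Step 2) **Estimation:** For each table $(i,\sigma)$, let $\tilde p$ be the vector of relative frequencies of $x_{b_i}$ among the parents with context $\sigma$. If there is no such parent, let $\tilde p$ be the old table.

Step 3) **Margin:** Replace the table by a probability vector whose entries satisfy

$$p_i(y\mid\sigma,t+1)\ge\max\{\varepsilon,(1-q\varepsilon)\tilde p(y)\}. \tag{9}$$

Our upper bounds hold for any rule that satisfies (9). One example is $(1-q'\varepsilon)\tilde p+\varepsilon$, where $q'$ is the length of the table. For binary tables, another is *clamping* to the interval $[\varepsilon,1-\varepsilon]$, as in [6] and [8]. A generation costs $2N$ evaluations of $f$.

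## III. FDA With an Infinite Population

*Theorem 3:* Let $f$ be a real-valued function on the finite set $D$, given in canonical form, and let $p(x,0)$ be positive. Then the iteration (8) satisfies $\lim_{t\to\infty}E(t)=G^*$.

*Proof:* Rescale $f$ so that distinct values differ by at least 1. By (6), all $p(x,t)$ are positive. By F1), $E(t+1)=E^s(t)$. Lemma 2a) then shows that $E(t)$ increases to a limit $G$, and that the mean of $|f-G|$ tends to zero. Hence $G$ is a value of $f$, and the quantities $A_t$ and $B_t$ of Lemma 2c) tend to zero.

Let $t$ be large. Since $E(t+1)\le G$ and $2B_t-B_t^2\ge B_t$, inequality (7) gives both $B_t\le A_t^2$ and $G-E(t+1)\le A_t^2$. Therefore

$$A_{t+1}=G-E(t+1)+B_{t+1}\le A_t^2+A_{t+1}^2,$$

and so $A_{t+1}\le2A_t^2$. It follows that, for some $c>0$ and all large $t$,

$$P_t(f>G)\le B_t\le\exp(-c2^t). \tag{10}$$

We now show that the optimum cannot be lost this fast. Let $t\ge1$, and let $e^{-L_i(t)}$ be the least probability that a table of node $i$ gives to its optimal values. By F2), F3), and the monotonicity of $W$,

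$$p^s(g=g^*\mid\sigma,t)\ge P_t(g=g^*\mid\sigma)\ge\prod_{j\in S_i}e^{-L_j(t)}.$$

The event $g=g^*$ implies that $x_{b_i}$ is optimal. Thus

$$L_i(t+1)\le L_i(t)+\sum_{j\in S_i\setminus\{i\}}L_j(t).$$

Induction on the height gives $L_i(t)=O(t^{h_i-1})$. Hence $P_t(f=G^*)\ge\exp(-O(t^{H-1}))$, which contradicts (10) unless $G=G^*$. ■

## IV. FDA With a Finite Population

From now on, $f$ is integer-valued and $R\ge1$ is an integer with $\max f-\min f\le R$. We put

$$\gamma=2q\varepsilon,\qquad\delta=m\gamma R.$$

### A. Sampling Errors

Call the update of a table *regular* if, for all $y$,

$$p_i(y\mid\sigma,t+1)\ge\max\{\varepsilon,(1-\gamma)p^s(y\mid\sigma,t)\}. \tag{11}$$

*Lemma 4:* Suppose that every context has probability at least $\nu$ in generation $t$. Then, with conditional probability at least $1-2K\exp(-N\nu^2\varepsilon^3/3)$, all updates made with margin $\varepsilon$ in that generation are regular.

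*Proof:* If $p^s(y\mid\sigma)\le\varepsilon$, then (11) follows from (9). Otherwise, (6) gives $p^s(\sigma)\ge\nu^2$ and $p^s(\sigma,y)\ge\nu^2\varepsilon$. The parents are independent samples from $p^s$. By Chernoff's bounds, except with probability $2\exp(-N\nu^2\varepsilon^3/3)$, the count of $(\sigma,y)$ is at least $1-\varepsilon$ times its mean and the count of $\sigma$ is at most $1+\varepsilon$ times its mean. Then $\tilde p(y)\ge(1-2\varepsilon)p^s(y\mid\sigma)$. Since $(1-q\varepsilon)(1-2\varepsilon)\ge1-\gamma$, a union bound over the entries proves the claim. ■

Given regular updates, the remaining lemmas are deterministic. We shall twice use the following elementary implication, valid for $\theta,\theta',c\in(0,1)$:

$$\theta'\ge\theta+c\,\theta(1-\theta)\quad\Longrightarrow\quad\frac{\theta'}{1-\theta'}\ge(1+c)\frac{\theta}{1-\theta}. \tag{12}$$

### B. Selection in a Single Table

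Fix a model and a table $(i,\sigma)$ with error $u$. If every value of the table is optimal, there is nothing to learn, so assume that $0<u<1$. Let $u^s$ be the error of $p^s(\cdot\mid\sigma)$.

Draw $\rho$ from its distribution given $\sigma$. Independently, draw $g$ from its distribution given $\sigma$ and given that $x_{b_i}$ is nonoptimal. Define

$$Z=\rho+g,\quad Z^*=\rho+g^*,\quad w=\mathbb EW(Z),\quad w^*=\mathbb EW(Z^*).$$

By F2), $Z$ is distributed as the fitness of a point with context $\sigma$ and a nonoptimal block $b_i$. We always have $Z<Z^*$.

*Lemma 5:* Suppose that all tables at the proper descendants of $i$ have error at most $\lambda/m$, where $\lambda\le1/2$. Then:

a) $\displaystyle\frac{u^s}{1-u^s}\le\frac{u}{1-u}\cdot\frac{w}{(1-\lambda)w^*}$;

b) $w^*-w\ge p(\sigma)/(4R)$;

c) for every integer $G$,

$$w^*-w\ge P(f=G)P(Z=G),\qquad P(f>G)\ge\tfrac12p(\sigma)P(Z>G).$$

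*Proof:* By F3), $P(g=g^*\mid\sigma)\ge(1-u)(1-\lambda)$ under the model. So, after selection, the points with context $\sigma$ and an optimal block $b_i$ have mass at least $p(\sigma)(1-u)(1-\lambda)w^*$. Those with a nonoptimal block have mass $p(\sigma)uw$. This proves a).

Put $\varphi(c)=P(f=c)$. The same division of the points gives

$$\varphi(c)\ge\tfrac12p(\sigma)\bigl[(1-u)P(Z^*=c)+uP(Z=c)\bigr], \tag{13}$$

and (5) gives

$$w^*-w\ge\mathbb E\varphi(Z^*)+\mathbb E\varphi(Z). \tag{14}$$

Both $Z$ and $Z^*$ take values of $f$, of which there are at most $R+1\le2R$. Hence $\sum_cP(Z=c)^2$ and $\sum_cP(Z^*=c)^2$ are at least $1/(2R)$. Substituting (13) into (14) proves b).

The first part of c) follows from (14). For the second, sum (13) over $c>G$ and use $Z^*>Z$. ■

For $0<\kappa\le1/4$, define

$$\tau(\kappa)=\lceil11\kappa^{-1}\ln(1/\varepsilon)\rceil.$$

*Lemma 6:* Let $12\gamma/\kappa<1$, and let the entries of a table be at least $\varepsilon$ in generation $t_1$. Suppose that, for $t_1\le t<t_2$, its update is regular, the hypothesis of Lemma 5 holds with $\lambda\le\kappa/4$, and

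$$w^*\ge(1+\kappa)w. \tag{15}$$

Then its error is at most $12\gamma/\kappa$ for $t_1+\tau(\kappa)\le t\le t_2$.

*Proof:* Put $\theta=1-u$. Since $(1-\lambda)(1+\kappa)\ge1+\kappa/2$, Lemma 5a) gives

$$1-u^s\ge\frac{(1+\kappa/2)\theta}{1+\kappa\theta/2}\ge\theta+\frac\kappa3\theta(1-\theta).$$

By (11), the next value of $\theta$ is at least

$$\psi(\theta)=(1-\gamma)\Bigl[\theta+\frac\kappa3\theta(1-\theta)\Bigr].$$

If $1-\theta\ge12\gamma/\kappa$, then

$$\psi(\theta)\ge\theta+\frac\kappa3\theta(1-\theta)-\frac43\gamma\theta\ge\theta+\frac\kappa5\theta(1-\theta).$$

As $\psi$ is increasing on $[0,1]$, an error of at most $12\gamma/\kappa$ never again exceeds that value. While the error is larger, (12) shows that $\theta/(1-\theta)$ grows by a factor of at least $1+\kappa/5$ per generation. This ratio starts at $\varepsilon$ or more, and it is below $1/\varepsilon$ as long as the error exceeds $12\gamma/\kappa$. The claim follows because $(1+\kappa/5)^{\tau(\kappa)}\ge\varepsilon^{-2}$. ■

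### C. Polynomial Time With a Fixed Margin

For a tree form, Lemma 5b) alone yields (15) with $\kappa=\varepsilon/(8R)$. This is too weak for Lemma 6, which requires $\kappa>12\gamma$. We need a value of $\kappa$ that does not depend on $\varepsilon$, and we obtain it from the shape of the fitness distribution.

Call generation $t$ *quiet* if there is an integer $G$ with

$$|E(t)-G|<2\delta,\qquad P_t(f\ne G)\le12\delta,\qquad P_t(f>G)\le576\delta^2. \tag{16}$$

The square in the last bound is the essential point.

*Lemma 7:* Let $\delta\le1/100$, and suppose that all updates leading to generations $1,\dots,T$ are regular.

a) If $E(t)>G-2\delta$ for an integer $G$, this remains true up to generation $T$.

b) Apart from at most $10(R+1)\ln(1/\delta)$ generations, $\{0,\dots,T\}$ is a union of at most $R+1$ intervals of quiet generations.

*Proof:* Let $\bar p$ be the model with tables $p^s(\cdot\mid\sigma,t)$. Its mean is $E^s(t)$ by F1). By (11), $p(x,t+1)\ge(1-m\gamma)\bar p(x)$ for all $x$. Therefore

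$$|E(t+1)-E^s(t)|\le\delta. \tag{17}$$

For an integer $G$, define $A_t$ and $B_t$ as in Lemma 2c). The mean of $(f-G)_+$ under $\bar p$ is at least $E^s(t)-G$. Hence (7) gives

$$B_{t+1}\ge(1-m\gamma)\bigl[2B_t-(A_t+B_t)^2\bigr]. \tag{18}$$

We first follow the mean. Let $\Phi(E)=E+\theta(1-\theta)$, where $\theta=E-\lfloor E\rfloor$. The function $\Phi$ is nondecreasing. By Lemma 2b) and (17),

$$E(t+1)\ge\Phi(E(t))-\delta.$$

For $2\delta\le\theta\le1-2\delta$ we have $\theta(1-\theta)\ge3\delta/2$, and so

$$\Phi(E)-\delta\ge E+\tfrac13\theta(1-\theta). \tag{19}$$

Apply (19) at $E=G\pm2\delta$ and use the monotonicity of $\Phi$. It follows that each of the conditions $E(t)>G-2\delta$ and $E(t)\ge G+2\delta$ persists once it holds. This proves a).

It also follows that the generations with $|E(t)-G|<2\delta$ form an interval, which we call the *plateau* of $G$. There are at most $R+1$ plateaus. Every other generation has its mean in one of at most $R$ intervals $[G+2\delta,G+1-2\delta]$. By (12) and (19), the number of generations spent in each of these is at most

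$$1+\frac{\ln(1/(4\delta^2))}{\ln(4/3)}\le7\ln(1/\delta).$$

Now consider the plateau of $G$, and let $t^*\le T$ be its last generation. For any earlier $t$ on the plateau, (17) gives $E^s(t)-E(t)\le5\delta$. By Lemma 2a),

$$P_t(f\ne G)\le A_t+B_t\le2\cdot5\delta+2\delta=12\delta. \tag{20}$$

Suppose that such a generation is not quiet. Then $B_t>576\delta^2=4(12\delta)^2$. By (18) and (20), $B_{t+1}\ge\frac32B_t$, and this growth continues along the plateau. Since $B_{t^*-1}\le12\delta$, we get

$$t^*-1-t\le\log_{3/2}\frac1{48\delta}.$$

Thus the plateau is quiet except for a final segment of at most $3\ln(1/\delta)$ generations. This proves b). ■

We can now prove the main result.

*Theorem 8:* Let $f$ be integer-valued with range at most $R$, and let it be given in tree form. Let

$$0<\varepsilon\le\frac{10^{-12}}{m^5q^5R^6},\qquad\kappa=\frac1{4\cdot10^4\,m^2q^2R^3},$$

and put

$$T_0=4RH\tau(\kappa)=O\bigl(Hm^2q^2R^4\ln(1/\varepsilon)\bigr).$$

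Let $T\ge T_0$, $0<\eta\le1/2$, and $N\ge3\varepsilon^{-5}\ln(2mq^2T/\eta)$. Start the FDA with margin $\varepsilon$ from any model whose entries are at least $\varepsilon$. Then, with probability at least $1-\eta$,

$$P_t(f<G^*)\le G^*-E(t)<4mqR\varepsilon\qquad\text{for all }T_0\le t\le T. \tag{21}$$

The expected number of evaluations until an optimum is sampled is $O(NT_0)$.

*Proof:* By (3) and Lemma 4 with $\nu=\varepsilon$, all updates leading to generations $1,\dots,T$ are regular with probability at least $1-\eta$. Assume this event.

We claim that (15) holds in every quiet generation, for every table that satisfies the hypothesis of Lemma 5. Let $G$ be as in (16), and put $M=mqR$, so that $\delta=2M\varepsilon$. For $c<G$ we have $W(c)\le2P_t(f<G)\le24\delta$. Hence

$$w\le24\delta+2P(Z=G)+2P(Z>G).$$

We have $p(\sigma)\ge\varepsilon$ and $P_t(f=G)\ge1/2$, so Lemma 5c) gives

$$P(Z=G)\le2(w^*-w),\qquad P(Z>G)\le1152\,\delta^2/\varepsilon.$$

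Since $M\ge2$, it follows that

$$w\le(48M+9216M^2)\varepsilon+4(w^*-w)\le9240M^2\varepsilon+4(w^*-w).$$

By Lemma 5b), $\varepsilon\le4R(w^*-w)$. Therefore

$$w\le(36960M^2R+4)(w^*-w)\le(w^*-w)/\kappa,$$

which proves the claim.

Next, $\delta\ge\varepsilon$ implies $T_0\ge(R+1)\bigl(H\tau+1+10\ln(1/\delta)\bigr)$, where $\tau=\tau(\kappa)$. Lemma 7b), applied with $T_0$ in place of $T$, gives consecutive quiet generations $t_0,\dots,t_0+H\tau\le T_0$. Put $u_0=12\gamma/\kappa$ and $\lambda=mu_0$. The bound on $\varepsilon$ implies $\varepsilon\le\kappa^2/(96mq)$, so $\lambda\le\kappa/4$.

We show by induction on $h$ that all tables at nodes of height $h$ have error at most $u_0$ for

$$t_0+h\tau\le t\le t_0+H\tau.$$

The proper descendants of such a node, if any, have smaller height. Hence the hypothesis of Lemma 5 holds from generation $t_0+(h-1)\tau$ to the end of the interval. The claim gives (15) there, and Lemma 6 completes the induction step.

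In generation $t_0+H\tau$, therefore, $P_t(f=G^*)\ge1-\lambda>1/2$. This generation is quiet, so its integer $G$ equals $G^*$, and $E(t)>G^*-2\delta$. Lemma 7a) now gives (21).

Finally, the margin keeps all entries at least $\varepsilon$, so (21) can be applied afresh from any generation. Whatever the past, the next $T_0+1$ generations sample an optimum with probability at least $1/4$. This bounds the expected time. ■

The *interaction graph* of an ADF joins two variables if they occur in a common subfunction.

*Corollary 9:* Let $f$ be an integer-valued ADF over alphabets of bounded size, with range polynomial in $n$. Suppose that its interaction graph is a forest, or has treewidth $\omega$ and maximum degree $\Delta$ with $\omega\Delta=O(\log n)$. Then $f$ has a tree form on which the FDA, with suitable polynomial values of $1/\varepsilon$ and $N$, finds an optimum in expected polynomial time.

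*Proof:* Wood [13, Th. 1], improving a bound in [14], proved the following. The vertices of a graph with treewidth $\omega\ge1$ and maximum degree $\Delta$ can be partitioned into parts of size less than $\frac52(\omega+1)(\frac72\Delta-1)$ so that identifying the vertices of each part gives a forest. If the graph is already a forest, we use single vertices as parts.

Extend this forest to a rooted tree, and number the parts so that parents follow their children. Let $d_i$ be the union of part $i$ and its parent part, if it has one. The variables of a subfunction are pairwise adjacent, so they lie in one part or in two adjacent parts. Hence $f$ has the form (1). Here $b_i$ is part $i$ and $a_i$ is its parent part, so this is a tree form with $m\le n$ and polynomial $q$. Theorem 8 applies. ■

## V. General Canonical Forms

### A. Failure of a Fixed Margin

Theorem 3 holds for every canonical form, so one might expect the same of Theorem 8. This is false. A context that spans two blocks may have probability $\varepsilon^2$. In such a context, selection can prefer a worse value that is less exposed to errors in later blocks. The effect is analogous to the "survival of the flattest" in mutation–selection models [11].

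Take binary variables $v_1,v_2$ and $y_j,z_j$ for $1\le j\le r$, and let

$$f=f_0(v)+e(v)\sum_{j=1}^ry_j-3\sum_{j=1}^ry_jz_j, \tag{22}$$

with the following coefficients.

| $v$ | $00$ | $01$ | $10$ | $11$ |
|---|---|---|---|---|
| $f_0(v)$ | $0$ | $-1$ | $-1$ | $1-r$ |
| $e(v)$ | $-r$ | $-r$ | $-r$ | $1$ |

The range is $O(r^2)$. The maximum $G^*=1$ requires $v=11$ and $y_1=\dots=y_r=1$. We use the factorization

$$p(v_1)\,p(v_2\mid v_1)\prod_{j=1}^rp(y_j\mid v_1,v_2)\,p(z_j\mid y_j), \tag{23}$$

which comes from a canonical form with $|d_i|\le3$. Call a model *trapped* if every table gives probability $\varepsilon$ to the value 1, except that the tables $p(z_j\mid y_j=0)$ are arbitrary.

*Theorem 10:* Let $r\ge6$ and $0<\varepsilon\le1/(100r^2)$. Run the FDA with clamping on (22) and (23), starting from a trapped model. The probability that it samples the optimum within $T$ generations is at most

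$$T\bigl[(5r+3)\exp(-N\varepsilon^{14}/13)+2N\varepsilon^{r+2}\bigr].$$

In particular, it is at most $Te^{-\Omega(r)}$ whenever $13r\varepsilon^{-14}\le N\le\varepsilon^{-r/2}$.

*Proof:* Consider a trapped model. For each of its $5r+3$ constrained tables, let $w_0$ and $w_1$ be the means of $W(f)$ given the context and the value 0 or 1 of the bit. We show that

$$w_0-w_1\ge\varepsilon^2. \tag{24}$$

The bit $z_j$ has no effect when $y_j=0$. We may therefore compute as if all bits were independent and equal to 1 with probability $\varepsilon$. Put $\beta=3r\varepsilon\le1/200$. Any given set of bits is all zero with probability at least $1-\beta$. Thus $P(f\ne0)\le\beta$, $W(0)\ge1-\beta$, and $W(c)\le2\beta$ for $c<0$.

**Case A:** The bit is $y_j$ with $v\ne11$, or $z_j$ with $y_j=1$.

Setting the bit to 1 always lowers $f$ strictly. The context contains at most one 1. So the point that agrees with the context and is zero elsewhere has probability at least $\varepsilon(1-\beta)$. By (5), $w_0-w_1\ge\varepsilon(1-\beta)^2$.

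**Case B:** The bit is $v_1$, or $v_2$ with $v_1=0$.

Here $w_0\ge(1-\beta)^2$ and $w_1\le W(-1)+2\beta\le4\beta$.

**Case C:** The bit is $v_2$ with $v_1=1$.

We have $w_0\ge(1-\beta)W(-1)\ge W(-1)-2\beta^2$. Given $v=11$, the event $f\ge0$ has probability at most $r\varepsilon^{r-1}$. Hence

$$w_1\le W(1-r)+2\beta^2+2r\varepsilon^{r-1}.$$

Also, $W(-1)-W(1-r)\ge P(f=-1)\ge\varepsilon$ and $4\beta^2\le0.36\varepsilon$. Thus $w_0-w_1\ge\varepsilon/2$.

**Case D:** The bit is $y_j$ with $v=11$.

Let $\zeta$ be the fitness when $y_j=0$. Then

$$w_0-w_1=\varepsilon\,\mathbb E[W(\zeta)-W(\zeta-2)]-(1-\varepsilon)\,\mathbb E[W(\zeta+1)-W(\zeta)].$$

We have $\zeta=1-r$ with probability at least $1-\beta$. The points with a single 1, placed in some $y_l$, show that $P(f=-r)\ge r\varepsilon(1-\beta)$. By (5), the first term is at least $2r\varepsilon^2(1-\beta)^2\ge r\varepsilon^2$.

For the second term, note that $W(c+1)-W(c)=P(f\in\{c,c+1\})$. There are three possibilities.

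- If $1-r\le\zeta\le-3$, the difference is at most $\varepsilon^2$, because the values $1-r,\dots,-2$ occur only when $v=11$.
- If $\zeta<1-r$, the difference is at most $\beta$. This case requires $y_lz_l=1$ for some $l$, which has probability at most $r\varepsilon^2$.
- If $\zeta\ge-2$, the difference is at most 1. This case requires at least $r-3$ of the other $r-1$ bits $y_l$ to be 1, which has probability at most $r^2\varepsilon^3$.

The second term is therefore at most $\varepsilon^2+4r^2\varepsilon^3\le2\varepsilon^2$. This establishes (24) in all cases.

By (24) and $w_1\le2$,

$$p^s(1\mid\sigma)=\frac{\varepsilon w_1}{w_1+(1-\varepsilon)(w_0-w_1)}\le\frac{\varepsilon}{1+\varepsilon^2/4}\le\varepsilon-\frac{\varepsilon^3}5.$$

Moreover, $p^s(\sigma)\ge\varepsilon^4$ by (6). For each parent, take the indicator of $(\sigma,1)$ minus $\varepsilon$ times the indicator of $\sigma$. These variables are independent, lie in an interval of length 1, and have mean at most $-\varepsilon^7/5$. By Hoeffding's inequality [15], their sum is positive with probability at most $\exp(-N\varepsilon^{14}/13)$.

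If no such sum is positive, clamping returns a trapped model. A trapped model samples the optimum with probability at most $\varepsilon^{r+2}$. A union bound over tables, samples, and generations finishes the proof. ■

Merging $v_1$ and $v_2$ into one block turns (23) into a tree form with $q=4$, to which Theorem 8 applies. The two factorizations describe exactly the same family of distributions. They differ only in where the margin is imposed.

### B. Polynomial Time With Decreasing Margins

Some graphs of bounded treewidth cannot be partitioned into a tree of small blocks [13]. They can be handled by lowering the margins from the leaves to the root. Put

$$\kappa_1=\frac1{8R(2q)^k},\qquad\tau_1=\tau(\kappa_1),\qquad T_1=H\tau_1.$$

In the update from generation $t$ to $t+1$, give node $i$ the margin $1/(2q)$ if $t<(h_i-1)\tau_1$, and the margin $\varepsilon$ otherwise. The rest of the algorithm is unchanged.

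*Theorem 11:* Let $f$ be integer-valued with range at most $R$, and let it be given in any canonical form. Let $\varepsilon,\eta\in(0,1)$ and $N$ satisfy

$$64mq\varepsilon T_1^2\le1,\qquad N\ge3\varepsilon^{-2k-3}\ln(2KT_1/\eta). \tag{25}$$

Start the FDA from the uniform model and use the above schedule. Then, with probability at least $1-\eta$,

$$P_{T_1}(f=G^*)\ge1-\frac1{8T_1}.$$

*Proof:* All entries are always at least $\varepsilon$. By (3) and Lemma 4 with $\nu=\varepsilon^k$, we may assume that all updates with margin $\varepsilon$ up to generation $T_1$ are regular. Put $\bar u=4\gamma T_1$ and $\lambda=m\bar u$. By (25) and $T_1\ge11/\kappa_1$,

$$\lambda\le\frac1{8T_1}\le\frac{\kappa_1}4.$$

We show by induction on $t\le T_1$ that every table of a node with $h_i\tau_1\le t$ has error at most $2\gamma(T_1+t)$, which is at most $\bar u$.

Suppose first that $t=h_i\tau_1$. During the preceding $\tau_1$ generations, the proper descendants of $i$ had errors at most $\bar u$, and its proper ancestors had entries at least $1/(2q)$. By (3), $p(\sigma)\ge(2q)^{-k}$ in those generations. Lemma 5b) and $w\le2$ give (15) with $\kappa=\kappa_1$. By Lemma 6, the error is at most $12\gamma/\kappa_1\le2\gamma T_1$.

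In each later step, Lemma 5a) and $w\le w^*$ give

$$u^s\le\frac u{1-\lambda}\le u+2\lambda\bar u\le u+\gamma.$$

A regular update adds at most another $\gamma$, which completes the induction. At $t=T_1$ all errors are at most $\bar u$, so F3) gives $P_{T_1}(f=G^*)\ge1-\lambda$. ■

Since $T_1=O(mR(2q)^k\ln(1/\varepsilon))$, condition (25) can be met with $1/\varepsilon$ polynomial in $m$, $R$, and $(2q)^k$. An ADF of treewidth $k$ has a canonical form with single-variable blocks and $|a_i|\le k$, obtained from an elimination order [10]. Theorem 11 thus gives polynomial time for every integer-valued ADF of bounded treewidth and polynomial range over bounded alphabets, with no restriction on the degree.

### C. Discussions

*1) Tournament Versus Truncation Selection:* Tournaments allow two poor points to compete with each other, and this is how the tables of rare contexts are learned. Truncation selection lacks this feature, and Theorem 8 has no analog for it. Consider the binary function

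$$f(x)=x_0\sum_{j=1}^rx_j+(r-1)(1-x_0)$$

with the tree factorization $p(x_0)\prod_jp(x_j\mid x_0)$. Start from the uniform model, use clamping, and select the best $\lfloor2\alpha N\rfloor$ of $2N$ points, where $\alpha<1/2$.

Suppose that $p(x_0=1)\le1/2$ and that the tables with context $x_0=1$ are uniform. Except with probability

$$2N(r+1)2^{-r}+\exp(-N(1-2\alpha)^2),$$

every sampled point with $x_0=1$ has $f<r-1$, and at least $2\alpha N$ points have $x_0=0$. Then no optimum is sampled, no parent has $x_0=1$, and both suppositions hold again in the next generation. For fixed $\alpha$ and polynomial $N\ge r$, the algorithm therefore needs exponential time at every margin.

*2) FDA and Dynamic Programming:* In the proofs of Theorems 8 and 11, the FDA reaches a generation in which every table is concentrated on its optimal values. This includes contexts that occur in no good solution. The algorithm thus computes the decision tables of dynamic programming without evaluating a single subfunction. As it uses only comparisons, its guarantees of finding an optimum extend to every strictly increasing transformation of $f$. Dynamic programming itself is far faster when the subfunctions are available.

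## VI. Conclusion

For finite search spaces and a given canonical form, the FDA with 2-tournament selection and an infinite population converges globally. For integer-valued functions of polynomial range, polynomial populations and polynomially many generations suffice. This holds with a fixed margin for tree forms with small blocks, and with a schedule of margins for every bounded treewidth. The restriction to tree forms cannot simply be removed from the fixed-margin result, so an exact factorization alone does not guarantee efficiency.

We have not treated the continuous domains of [1]. Our bounds are polynomial in the range $R$, not in its logarithm, and they require much smaller margins and larger populations than are used in practice. Theorem 10 assumes a prescribed initial model. It would be useful to know whether the dependence on $R$ can be removed from Theorem 8, and whether a fixed margin can also trap the algorithm from the uniform model.
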